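\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}
\begin{center}
{\Large A Short Proof of the Optimal Design of the Multivariate EWMA Chart}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
ABSTRACT
\end{center}
\begin{quote}
{\em Wu and Wu (2022) identified the weight and control limit for which the multivariate EWMA chart has the smallest stationary average delay detection time (SADDT) as $ARL_0\to\infty$. We prove their theorem from two inequalities. The Neyman--Pearson lemma bounds the delay from below for every weight, and a linear martingale bounds it from above. No diffusion limit or approximation of $ARL_0$ is needed, because the size of the control limit follows from comparing the two bounds. The proof allows any dimension $N=o(\ln ARL_0)$, and the lower bound holds for alarm regions of any shape.}
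\end{quote}

\noindent{\bf Keywords:} Change point; EWMA procedure; Martingale; Neyman--Pearson lemma; Stationary average delay detection time.\\

\noindent{\bf Mathematics Subject Classification:} Primary 62L10; Secondary 60G40

\section{Introduction}

The multivariate EWMA (MEWMA) chart of Lowry, et al.\ (1992) is a standard tool for detecting a common change in correlated data streams. Once its in-control average run length $ARL_0$ is prescribed, one free parameter remains, the weight. Srivastava and Wu (1993) found the asymptotically best weight for a one-dimensional Brownian motion, and the constants below originate in their work. For one-dimensional observations in discrete time, see Novikov (1990) and Han and Tsung (2004).

The multivariate result is Theorem 2 of Wu and Wu (2022). Its derivation there starts from an approximation of $ARL_0$ by the exit time of a limiting diffusion. It then excludes weights that do not tend to zero, and expands the boundary crossing equation with the overshoot neglected. A complete proof on these lines needs an approximation of $ARL_0$ that is valid for all competing weights. It also needs control of the chart at the change point, and a passage from an expansion in probability to a mean.

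In this note we give a proof that avoids these steps. The main observation is that each comparison of the EWMA statistic with its control limit is a test between two normal means. In the stationary regime the level of this test is at most about $1/ARL_0$, by the definition of that regime. Its power can therefore be bounded without knowing the control limit.

Both of our tools have precedents. Changing measure on a window with small false alarm probability is how Lai (1998) bounds the delay of an arbitrary procedure; see also Yakir (1996). Applied to all the data, that method gives the constant $2$. We apply it to a single value of the EWMA statistic and obtain the sharp constant $2.4554$. The upper bound uses the simplest martingale of the type that Novikov (1990) and Novikov and Kordzakhia (2007) use for autoregressive passage times.

Section 2 defines the chart and its stationary delay. Section 3 states and proves the theorem, and Section 4 discusses its scope. The appendix, which the main proof does not use, transfers the theorem to the conditional version of the stationary delay.

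\section{The MEWMA Chart and Its Stationary Delay}

We observe $X_t=\mu I_{[t>\nu]}+Z_t$ for $t\ge1$, where the $Z_t\in\mathbb R^N$ are i.i.d.\ $N(0,\Sigma)$ and $\Sigma$ is positive definite. Write $\|x\|=(x^T\Sigma^{-1}x)^{1/2}$. Let $P_\nu$ and $E_\nu$ refer to a change at $\nu$, with $\nu=\infty$ for no change.

\medskip
\noindent{\bf \underline{MEWMA Procedure}}: {\em Given a design $(\beta,b)$ with $0<\beta\le1$ and $b>0$, put $Y_0=0$ and $Y_t=(1-\beta)Y_{t-1}+\beta X_t$ for all $t\ge1$. The alarm time is
\[
\tau=\inf\{t>0:\ \|Y_t\|>h\},\qquad h^2=b^2\frac{\beta}{2-\beta}.
\]}

Replacing $X_t$ by $\Sigma^{-1/2}X_t$ does not change $\tau$, so all proofs take $\Sigma=I$. We abbreviate
\[
\lambda=1-\beta,\qquad d=\|\mu\|,\qquad A=ARL_0=E_\infty\tau,\qquad L=\ln A .
\]
For a fixed design the chance of an alarm at the next step is bounded below, so mean run lengths are finite, uniformly in the starting point. For fixed $\beta$, $A$ increases from $1$ to $\infty$ with $b$. It is continuous in $b$ by dominated convergence, since almost surely no $\|Y_t\|$ equals $h$. Thus every weight can be calibrated to every $A>1$.

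The stationary delay of Srivastava and Wu (1993), called cyclical in Knoth (2021), is the limit as $\nu\to\infty$ of the mean delay when the chart is restarted after each false alarm. By the renewal theorem, the time $j\ge0$ since the last restart has limiting law $P_\infty(\tau>j)/A$. This gives the usual formula (see Pollak and Tartakovsky (2009))
\begin{equation}\label{D}
D=SADDT=\frac1A\sum_{\nu\ge0}E_\nu(\tau-\nu)^+ .
\end{equation}
The stationary law of the restarted chart is $\pi(\cdot)=A^{-1}\sum_{j\ge0}P_\infty(\tau>j,\ Y_j\in\cdot\,)$. Write $P_\nu^\pi$ and $E_\nu^\pi$ when $Y_0$ is drawn from $\pi$ independently of the observations. The recursion for $Y_t$ is unchanged and is never reset. We need three properties.

\begin{itemize}
\item[(i)] $\pi$ is symmetric about $0$ and is carried by $\{\|y\|\le h\}$.
\item[(ii)] $P_\infty^\pi(\tau\le t)\le t\varepsilon$ for all $t\ge1$, where $\varepsilon=1/A$.
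\item[(iii)] $D=E_0^\pi\tau\ge E_m^\pi(\tau-m)^+$ for all integers $m\ge0$.
\end{itemize}

Property (i) follows from the symmetry of the noise. For the other two, the Markov property gives
\[
P_m^\pi(\tau=t)=\frac1A\sum_{j\ge0}P_{j+m}(\tau=j+t),\qquad t\ge1,\quad 0\le m\le\infty .
\]
For $m=\infty$ the sum is at most $1$, which proves (ii). For finite $m$ the identity shows that $E_m^\pi(\tau-m)^+$ is the series \eqref{D} without its first $m$ terms, which proves (iii).

\section{Optimal Design of the MEWMA Chart}

All limits below are taken as $ARL_0\to\infty$. Signal strengths are fixed, positive and finite. The dimension is fixed or, more generally, $N=o(\ln ARL_0)$. We call a family of designs {\em optimal} if its SADDT is $1+o(1)$ times the infimum over all designs with the same $ARL_0$. Such families exist, and exact minimizers are a special case.

\begin{theorem}[Wu and Wu (2022), Theorem 2]
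Let $x^*\approx1.2564$ be the positive root of $e^x=1+2x$, and put
\[
k^*=(1-e^{-x^*})^2\approx0.5117,\qquad c^*=x^*/k^*\approx2.4554 .
\]
For the post-change mean $\delta$, every optimal family $(\beta^*,b^*)$ satisfies
\[
b^*\sim\sqrt{2\ln ARL_0},\qquad
\beta^*\sim k^*\frac{2\,\delta^T\Sigma^{-1}\delta}{{b^*}^2}\sim k^*\frac{\delta^T\Sigma^{-1}\delta}{\ln ARL_0},
\]
\[
SADDT\sim\frac{c^*\,{b^*}^2}{2\,\delta^T\Sigma^{-1}\delta}\sim\frac{c^*\ln ARL_0}{\delta^T\Sigma^{-1}\delta}.
\]
Conversely, every family with $\beta\sim k^*\delta^T\Sigma^{-1}\delta/\ln ARL_0$ is optimal.
\end{theorem}

We first bound the delay from each side. Define
\[
c(k)=\frac{-\ln(1-\sqrt k)}{k}\quad\text{for }0<k<1,\qquad c(k)=\infty\quad\text{for all other }k\in[0,\infty].
\]

\begin{lemma}
If $\beta L/d^2\to k\in[0,\infty]$, then $\liminf d^2D/L\ge c(k)$.
\end{lemma}

\noindent{\em Proof.} Fix $0<a<c(k)$, and put $n=\lfloor aL/d^2\rfloor$ and $m=n^2$. By (iii), $D\ge nP_m^\pi(\tau>m+n)$. So it suffices to show that $P_m^\pi(\tau\le m+n)\to0$.

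Let $1\le t\le n$. The vector $Y_{m+t}-\lambda^{m+t}Y_0$ is normal and independent of $Y_0$. Its mean is $0$ under $P_\infty^\pi$ and $(1-\lambda^t)\mu$ under $P_m^\pi$. Under both laws its covariance is $v_tI$, where $v_t\ge\beta^2S$ and $S=\sum_{j=0}^{m-1}\lambda^{2j}$. Since
\[
1=(1-\lambda^2)S+\lambda^{2m}\le(2\beta+n^{-2})S\qquad\text{and}\qquad 1-\lambda^n\le\min(1,n\beta),
\]
the squared standardized distance between the two means satisfies
\[
\frac{d^2(1-\lambda^t)^2}{v_t}\le s^2:=\frac{2d^2(1-\lambda^n)^2}{\beta}+d^2 .
\]
The ratio $s^2/(2L)$ tends to $(1-e^{-ak})^2/k$ if $0<k<\infty$. It tends to $0$ if $k=0$ or $k=\infty$, by the bound on $1-\lambda^n$. In every case the limit is less than $1$; for $0<k<1$ this is exactly the condition $a<c(k)$.

Now regard $\{\|Y_{m+t}\|>h\}$ as the rejection region of a test between these two normal laws, with $Y_0$ as an independent randomization. This event implies $\tau\le m+n$, so by (ii) the level is at most $\alpha=(m+n)\varepsilon=e^{-L+o(L)}$. By the Neyman--Pearson lemma the power is at most $\Phi(s-z_\alpha)$, where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)\sim\sqrt{2L}$. As $\lim s/z_\alpha<1$, this bound is exponentially small in $L$. Finally, $P_m^\pi$ and $P_\infty^\pi$ agree up to time $m$, so
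\[
P_m^\pi(\tau\le m+n)\le P_\infty^\pi(\tau\le m)+\sum_{t=1}^nP_m^\pi(\|Y_{m+t}\|>h)\le\alpha+n\,\Phi(s-z_\alpha),
\]
which tends to $0$. \qed

\begin{lemma}
For any design with $h':=h+\beta(d+1)<d$, we have $D\le-\beta^{-1}\ln(1-h'/d)$.
\end{lemma}

\noindent{\em Proof.} Work under $P_0^\pi$, and note that the hypothesis forces $\lambda>0$. The projection $U_t=\mu^TY_t/d$ satisfies $U_t=\lambda U_{t-1}+\beta(d+\xi_t)$ with i.i.d.\ standard normal $\xi_t$. By (i), $U_0\le h$ and $EU_0=0$. Hence $\lambda^{-t}(d-U_t)$ is a martingale with mean $d$. Let $T=\inf\{t>0:U_t>h\}$, so that $\tau\le T$.

A standard normal $\xi$ satisfies $E[\xi\mid\xi>z]\le z^++1$. Indeed, by monotonicity it is enough to take $z\ge0$, and then integration by parts gives
\[
E[(\xi-z)^2\mid\xi>z]\le E[\xi(\xi-z)\mid\xi>z]=1 .
\]
On $\{T\ge t\}$, the law of $U_t$ given the past is normal with some mean $u\le h+\beta d$ and standard deviation $\beta$. Conditioned further on $U_t>h$, its mean is thus at most $\max(u,h)+\beta\le h'$. So $E[U_t\mid T=t]\le h'$, while $U_n\le h'$ on $\{T>n\}$. Optional stopping, $\lambda^{-1}\ge e^\beta$ and Jensen's inequality give
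\[
d=E\big[\lambda^{-(T\wedge n)}(d-U_{T\wedge n})\big]\ge(d-h')\,E\lambda^{-(T\wedge n)}\ge(d-h')\,e^{\beta E(T\wedge n)} .
\]
Let $n\to\infty$ and use $D=E\tau\le ET$. \qed

\medskip
\noindent{\em Proof of Theorem 1.} Under $P_\infty$, $(2-\beta)\|Y_t\|^2/\beta$ is distributed as $(1-\lambda^{2t})\chi_N^2$. Markov's inequality, the union bound and Chernoff's bound give, for each $0<\eta<1$,
\[
\tfrac12\le P_\infty(\tau\le2A)\le2A\,P(\chi_N^2>b^2)\le2A\,\eta^{-N/2}e^{-(1-\eta)b^2/2}.
\]
Since $N=o(L)$, it follows that $\limsup b^2/(2L)\le1$.

Suppose that $\beta L/d^2\to k\in(0,1)$. Along any subsequence on which $b^2/(2L)\to\theta\in[0,1]$, we have $h'/d\to\sqrt{\theta k}<1$. The two lemmas then give
\[
c(k)\le\liminf\frac{d^2D}{L}\le\limsup\frac{d^2D}{L}\le\frac{-\ln(1-\sqrt{\theta k})}{k}\le c(k).
\]
So equality holds throughout, and $\theta=1$. Lemma 1 alone covers the other values of $k$. We have proved that
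\begin{equation}\label{limit}
\frac{\beta L}{d^2}\to k\in[0,\infty]\quad\Longrightarrow\quad\frac{d^2D}{L}\to c(k),\quad\text{and also }\ b^2\sim2L\ \text{ if }0<k<1 .
\end{equation}

The substitution $\sqrt k=1-e^{-x}$ turns $c(k)$ into $x/(1-e^{-x})^2$, whose derivative has the sign of $e^x-1-2x$. That sign is negative on $(0,x^*)$ and positive beyond $x^*$. So $k^*$ is the unique minimizer of $c$ on $[0,\infty]$, and $c(k^*)=c^*$.

Now take $\mu=\delta$. By \eqref{limit}, any weights $\beta\sim k^*d^2/L$ achieve $D\sim c^*L/d^2$. Hence, for an optimal family, every limit point $k\in[0,\infty]$ of $\beta^*L/d^2$ has $c(k)\le c^*$ and must equal $k^*$. All the assertions now follow from \eqref{limit}. \qed

\medskip
Relation \eqref{limit} also covers a signal that differs from the reference value. The first statement below is Corollary 1 of Wu and Wu (2022), and the second shows that its condition is necessary.

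\begin{cor}
Let the design be optimal for $\delta$, let the true post-change mean be $\mu$, and put $k=k^*\|\delta\|^2/\|\mu\|^2$. If $k<1$, then
\[
SADDT\sim\frac{-\ln(1-\sqrt k)}{k}\cdot\frac{\ln ARL_0}{\mu^T\Sigma^{-1}\mu}.
\]
If $k\ge1$, then $SADDT/\ln ARL_0\to\infty$.
\end{cor}

\noindent{\bf Remark}: Properties (ii) and (iii) and Lemma 1 use neither the dimension nor the shape of the alarm region. Consider any charts with finite $ARL_0$ that signal when $Y_t$ enters a Borel set, which may depend on $ARL_0$ but not on $t$. Applying Lemma 1 along subsequences shows that their delay \eqref{D} is at least $(c^*-o(1))\ln(ARL_0)/\|\mu\|^2$. In particular, the hard- and soft-threshold EWMA charts of Wu and Wu (2022) cannot lower the constant $c^*$.

\section{Discussion and Conclusions}

The proof explains the constant $c^*$. For small $\beta$, the squared signal-to-noise ratio of the EWMA statistic $n$ steps after the change is about $2nd^2(1-e^{-x})^2/x$, where $x=n\beta$. Its maximum over $x$ is $2nd^2/c^*$. A test of level about $1/ARL_0$ has negligible power until this ratio reaches $2\ln ARL_0$, and Lemma 2 shows that the spherical chart needs no more than that.

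Like the original theorem, our results are of first order. The finer approximation of $ARL_0$ in Theorem 1 of Wu and Wu (2022) is neither used nor reproved here. It remains useful for calibrating $b$ in practice.

\section{Appendix: The Conditional Stationary Delay}

Knoth (2021) also considers the conditional stationary delay
\[
D'=\lim_{\nu\to\infty}E_\nu[\tau-\nu\mid\tau>\nu].
\]
We show that Theorem 1 and Corollary 1 hold for $D'$ as well. Section 3 used the definition of $D$ only through (i)--(iii), and used $\varepsilon$ only through $\varepsilon=e^{-L+o(L)}$. So it is enough to find a law $\pi$ with these properties for $D'$.

Let $B=\{\|y\|\le h\}$, let $\varphi$ be the $N(0,\beta^2I)$ density, and put $K(x,y)=\varphi(y-\lambda x)$ on $B\times B$. Write $gK(y)=\int_Bg(x)K(x,y)\,dx$. We use Jentzsch's theorem (Birkhoff (1957)): for a continuous, strictly positive kernel $K$ on a compact ball there are $\rho>0$ and a probability density $f$ with $fK=\rho f$, and $gK^j/\int gK^j\to f$ uniformly for every continuous probability density $g$. Thus the law of $Y_\nu$ given $\tau>\nu$ converges in total variation to $\pi(dy)=f(y)\,dy$, and
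\[
D'=E_0^\pi\tau,\qquad E_m^\pi(\tau-m)^+=\rho^mD',\qquad P_\infty^\pi(\tau\le t)=1-\rho^t\le t(1-\rho),
\]
where $\rho<1$. Properties (i) and (iii) follow, and it remains to bound $1-\rho$.

The class of radially nonincreasing functions is closed under scaling, restriction to $B$, convolution and limits. For convolution, write both factors as mixtures of indicators of centered balls, and note that the overlap of two balls shrinks as their centers separate (a special case of Anderson (1955)). So $f$ is radially nonincreasing. Also $h<\|Y_\tau\|\le\beta\sum_{t\le\tau}\|X_t\|$ when $Y_0=0$, so Wald's identity gives $h/\beta\le A\sqrt N$. Therefore
\[
\pi(\|x\|\le\beta)\ge\min(1,\beta/h)^N\ge(A\sqrt N)^{-N}.
\]
For $\|x\|\le\beta$,
\[
\tfrac12\{K(x,y)+K(-x,y)\}=K(0,y)\,e^{-\lambda^2\|x\|^2/(2\beta^2)}\cosh(\lambda x^Ty/\beta^2)\ge e^{-1/2}K(0,y).
\]
Integrating against $\pi$ gives $K(0,\cdot)\le C\rho f$ with $C=e^{1/2}(A\sqrt N)^N$. Hence $P_\infty(\tau>t)\le C\rho^t$. Splitting the following sum at $t=\lceil(\ln C)/(1-\rho)\rceil$, we get
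\[
A\le\sum_{t\ge0}\min(1,C\rho^t)\le1+\frac{1+\ln C}{1-\rho}.
\]
So (ii) holds with $\varepsilon=(1+\ln C)/(A-1)$, which is $e^{-L+o(L)}$ because $\ln C=O(L^2)$. \qed

\section*{References}
\begin{description}
\item[{\rm Anderson, T. W. (1955).}] The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proceedings of the American Mathematical Society} {\bf 6}, 170--176.
\item[{\rm Birkhoff, G. (1957).}] Extensions of Jentzsch's theorem. {\em Transactions of the American Mathematical Society} {\bf 85}, 219--227.
\item[{\rm Han, D. and Tsung, F. (2004).}] A generalized EWMA control chart and its comparison with the optimal EWMA, CUSUM and GLR schemes. {\em Annals of Statistics} {\bf 32(1)}, 316--339.
\item[{\rm Knoth, S. (2021).}] Steady-state average run length(s): methodology, formulas and numerics. {\em Sequential Analysis} {\bf 40(3)}, 405--426.
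\item[{\rm Lai, T. L. (1998).}] Information bounds and quick detection of parameter changes in stochastic systems. {\em IEEE Transactions on Information Theory} {\bf 44(7)}, 2917--2929.
\item[{\rm Lowry, C. A., Woodall, W. H., Champ, C. W., and Rigdon, S. E. (1992).}] A multivariate exponentially weighted moving average control chart. {\em Technometrics} {\bf 34(1)}, 46--53.
\item[{\rm Novikov, A. A. (1990).}] On the first exit time of an autoregressive process beyond a level and an application to the ``change-point'' problem. {\em Theory of Probability and its Applications} {\bf 35(2)}, 269--279.
\item[{\rm Novikov, A. and Kordzakhia, N. (2007).}] Martingales and first passage times of AR(1) sequences. arXiv:0712.3468.
\item[{\rm Pollak, M. and Tartakovsky, A. G. (2009).}] Optimality properties of the Shiryaev--Roberts procedure. {\em Statistica Sinica} {\bf 19}, 1729--1739.
\item[{\rm Srivastava, M. S. and Wu, Y. (1993).}] Comparison of EWMA, CUSUM and Shiryayev--Roberts procedures for detecting a shift in the mean. {\em Annals of Statistics} {\bf 21(2)}, 645--670.
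\item[{\rm Wu, Y. and Wu, W. B. (2022).}] Sequential detection of common change in high-dimensional data stream with cross-sectional dependence. arXiv:2206.11727.
\item[{\rm Yakir, B. (1996).}] A lower bound on the ARL to detection of a change with a probability constraint on false alarm. {\em Annals of Statistics} {\bf 24(1)}, 431--435.
\end{description}

\end{document}
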